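# Repeated Conservative Sparsification Costs About $n\log^2 n$ Links in Worst-Case Linear SLAM

Claude

*Autonomous unpublished manuscript*

***Abstract*— A conservative filter stays sparse by replacing its information matrix, after each update, with one that is smaller in the semidefinite order. This paper finds how many links such a filter needs to keep its reported covariance within a fixed factor of the Kalman covariance. The setting is linear-Gaussian current-pose SLAM with $n$ landmarks, over worst-case missions of polynomial length. For translation-only SLAM with any fixed noise covariances, and no limit on which landmarks can be seen together, one explicit mission forces $\Omega(n(\log n/\log\log n)^2)$ links, however they are selected. Conversely, a deterministic filter attains any fixed factor $1+\epsilon$ with $O(n\log^2 n\log\log n)$ links. It assumes boundedly many landmarks per step, relocalisation from a bounded window of data, and a prior that is at worst polynomially weak. Under the first two assumptions, a randomised filter uses $O(n\log^4 n)$ links on any fixed mission of any length, and attains the factor with high probability at each given time.**

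## I. Introduction

A Gaussian estimate can be stored through its information matrix, the inverse of its covariance. Two variables are *linked* when the block joining them is nonzero, and the number of links sets the memory of the filter. In Simultaneous Localisation and Mapping (SLAM), marginalising old poses creates links until the matrix is dense. Links must therefore be removed, and careless removal makes the filter overconfident [2], [3].

Vial, Durrant-Whyte and Bailey [1] introduced Conservative Sparsification (CS). It replaces an information matrix $Y$ by the matrix $X\preceq Y$ with a given sparsity pattern that is closest in Kullback-Leibler Divergence (KLD). They left the choice of links open. Behind that choice lies a more basic question. Information given up by a conservative step is never recovered, and such steps are repeated for as long as the robot runs. Can any choice of links keep the accumulated loss bounded, and how many links does it take?

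This paper answers the question, up to powers of $\log\log n$, for linear-Gaussian missions of polynomial length under the assumptions of Section III-A. Any single posterior has an accurate conservative approximation with $O(n)$ links. A filter that is conservative at every step needs about $n\log^2 n$ links in the worst case, and about that many suffice.

Frese [5] asked an ideal SLAM method for near-minimal uncertainty, linear storage and linear update cost. For conservative current-pose filters, judged by the covariance they report, the first two requirements are therefore incompatible. Linearisation error and data association are outside the scope of this paper.

Section II gives the model and earlier work. Section III states the results and Section IV constructs the filters. The proofs are in the Appendix.

## II. Background and Related Work

### A. Linear SLAM

The state consists of the current pose $x_t$ and static landmarks $l=(l_1,\dots,l_n)$. The motion is $x_t=F_tx_{t-1}$ plus a known control and noise. The observation is $H_tx_t+G_tl$ plus noise. The noises are independent Gaussians with covariances $Q_t,R_t\succ0$.

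Symmetric matrices are identified with their quadratic forms. Step $t$ contributes the terms

$$f_t(x)=\|x_t-F_tx_{t-1}\|^2_{Q_t^{-1}},\qquad g_t(x,l)=\|H_tx_t+G_tl\|^2_{R_t^{-1}},$$

and a *mission* is a sequence of such terms. The exact update is

$$\Phi_t(X)(x_t,l)=\min_{x_{t-1}}\,\big[X(x_{t-1},l)+f_t+g_t\big].$$

This map is monotone and concave, and $\Phi_t(X+S)=\Phi_t(X)+S$ when $S$ involves only landmarks. The Kalman filter has $Y_t=\Phi_t(Y_{t-1})$. The prior $Y_0\succ0$ is block diagonal, with landmark part $P$.

In the *translation model*, $F_t=I$ and $Q_t=Q$. Each observation measures some $l_i-x_t$ with noise covariance $R$, and all landmarks have the same fixed prior block.

### B. Sparse Filters

The Sparse Extended Information Filter [2] can be overconfident [3]. Walter et al. [4] avoid this by occasionally discarding odometry; following [1], their method is called DDSEIF here. CS was followed by consistent or conservative methods for graph reduction [7], [8] and decentralised fusion [9]. Frese [6] proved that, under suitable observation conditions, entries of the SLAM information matrix decay with distance travelled.

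I know of no earlier bound on the number of links needed to control the loss accumulated by repeated conservative steps.

### C. Spectral Sparsification

A single sum of semidefinite matrices can be sparsified to linear size [10], [11]. The static lower bounds for graphs are also linear in $n$ at fixed accuracy [12].

Streaming sparsifiers [13]–[15] can store as few as $n\,\mathrm{poly}(\log\log n)$ edges [14]. They are not required to be conservative at each step, so their errors can cancel. Merge-and-reduce [16] can be made conservative, and stores $O(n\log^3T)$ terms for a stream of length $T$.

Two published results are used.

**Fact 1** [11, Theorem 3]. For $N\times N$ matrices $B_i\succeq0$ with sum $B$, and $0<\delta<1$, a deterministic polynomial-time algorithm finds $y\ge0$ with $O(N/\delta^2)$ nonzero entries and $B\preceq\sum y_iB_i\preceq(1+\delta)B$.

**Fact 2** [17]. For symmetric $N\times N$ matrices $C_i$ and independent uniform signs, $\Pr(\|\sum\pm C_i\|\ge\delta)\le2N\exp(-\delta^2/(2\|\sum C_i^2\|))$.

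## III. The Cost of Conservative Filtering

### A. Problem Statement

A *conservative filter* is a sequence with $X_0=Y_0$ and

$$0\prec X_t\preceq\Phi_t(X_{t-1}).\tag{1}$$

The mean is updated in the usual way and is left unchanged by sparsification. CS with any link selection rule satisfies (1), as does DDSEIF.

The filter has *inflation at most $K$* at time $t$ if $X_t^{-1}\preceq KY_t^{-1}$. When its choices do not depend on the measured values, its true error covariance lies between $Y_t^{-1}$ and $X_t^{-1}$.

The upper bounds use the following assumptions.

**(A1)** Poses and landmarks have bounded dimension, and each $g_t$ involves at most $s$ landmarks.

**(A2)** There are constants $h,\beta\ge1$ such that, for every pose sequence $x$ and every step $i$ with $i-h,\dots,i+h$ in the mission,

$$f_i(x)\le\beta\Big(\sum_{|j-i|\le h}g_j(x,0)+\sum_{0<|j-i|\le h}f_j(x)\Big).$$

**(A3)** $g_t(0,l)\le\rho P(l)$ for all $t$ and $l$.

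Assumption (A2) says that, with the map known, the robot could bridge one missing odometry reading from nearby data. In the translation model it holds if some landmark is seen in every $h$ consecutive steps. The Jacobians and noise covariances are otherwise arbitrary. Constants in the upper bounds depend on the dimensions and on $s,h,\beta$.

### B. Results

**Theorem 1.** *Fix a translation model and $K>1$. For all large $n$ there is a mission of at most $n^2$ steps, observing two landmarks per step, with the following property. Every conservative filter with inflation at most $K$ at the last step has, at some step, at least*

$$\frac{c\,n}{K^3(K-1)}\Big(\frac{\log n}{\log\log n}\Big)^2$$

*links, where $c>0$ is absolute. If a filter always has $o(n(\log n/\log\log n)^2)$ links on these missions, then its final KLD from the Kalman filter (with coincident means), divided by $n$, tends to infinity.*

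The filter may know the mission in advance, use unlimited computation, and create links between landmarks never seen together.

**Theorem 2.** *Assume (A1)–(A3), a known mission length $T$, and $0<\epsilon\le1$. There is a deterministic causal conservative filter with inflation at most $1+\epsilon$ at every step and*

$$O\big(n\,\epsilon^{-6}\log^2((2+\rho)T)\,\log\log 8T\big)$$

*links. It stores that many real numbers between steps, and uses polynomially many arithmetic operations.*

The missions of Theorem 1 satisfy (A1)–(A3). Consider the translation model with one or two landmarks seen per step and a polynomial horizon of at least $n^2$. For every fixed inflation $K>1$, the worst-case number of links required is thus $n(\log n)^{2+o(1)}$.

**Theorem 3.** *Assume (A1) and (A2), fix $0<\epsilon\le1$, and let $0<\phi\le1/2$. There is a randomised causal filter that is always conservative and always has $O_\epsilon(n\log^4(n/\phi))$ links, whatever the mission length. For every mission chosen independently of its random bits, and every $t$, its inflation at time $t$ is at most $1+\epsilon$ with probability at least $1-\phi$.*

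## IV. Construction of the Filters

Throughout this section, $N=O(n)$ is the dimension of the map.

### A. Removing the Poses

The first step averages staggered odometry-discarding filters, in the manner of overlapping domain decomposition. Let $k$ be the least even integer with $k\ge\max(2h+2,\,8\beta/\epsilon^2)$.

For each residue $c$ modulo $k$, let $Y^c_t$ be the filter that discards $f_i$ whenever $i>h$ and $i\equiv c$. Each discard closes a segment of the trajectory, whose poses are marginalised. Hence

$$\bar Y_t:=\frac1k\sum_cY^c_t=O_t+S_t,\qquad S_t=P+A_1+\dots+A_t.$$

Here $A_i\succeq0$ is $1/k$ times the marginal of the segment closed at step $i$, with $A_i=0$ for $i\le h$. It involves at most $s(k+h)$ landmarks. The open segments form $O_t$, which involves the pose and the landmarks seen in the last $k+h$ steps.

An *accumulator* is a sequence with $\tilde S_0=P$ and $0\prec\tilde S_t\preceq\tilde S_{t-1}+A_t$. Given one, put $X_t=Y_t$ for $t<h$, and otherwise

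$$X_t=\Psi_t(O_{t-h})+\tilde S_{t-h},\qquad\Psi_t=\Phi_t\circ\dots\circ\Phi_{t-h+1}.\tag{2}$$

**Lemma 1.** *Under (A1) and (A2), the filter (2) is conservative and has $O(\epsilon^{-4})$ more links than $\tilde S_{t-h}$. If $S_{t-h}\preceq K\tilde S_{t-h}$, its inflation at time $t$ is at most $(1+\epsilon)^2K$.*

Applying Fact 1 once to $S_{t-h}$ also shows that each single $Y_t$ has a conservative approximation with $O_\epsilon(n)$ links and inflation at most $(1+\epsilon)^3$. The extra logarithms in Theorem 1 come from repetition.

### B. A Deterministic Accumulator

Merge-and-reduce pays separately for the error at each of its levels. Here all levels change their weights gradually and at the same time, sharing one allowance for error.

The selection rule is a log-determinant version of the barrier method [10]. It is close to the online algorithm of [13] and its derandomisation [18].

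**Lemma 2.** *Let $0<\delta\le1/2$, $\gamma=(1+\delta)/(1-\delta)$, $Z^\pm\succ0$, $A\succeq0$ and $\kappa>0$. One can compute $\sigma\ge0$ such that*

$$Z^++(1-\sigma)A\succ0,\qquad Z^-+\kappa(\gamma\sigma-1)A\succ0.$$

*Replacing $Z^\pm$ by these matrices does not decrease $\log\det Z^++\log\det Z^-$, and increases it by at least $\delta^2/16$ if $\sigma>0$.*

Set $J=\lceil\log_22T\rceil$, $M=2^J$, $\lambda=\log(1+\rho T)$, and

$$\delta=\frac{\epsilon}{6(J+2\lambda+1)},\qquad m=\big\lceil192\,\delta^{-2}N(1+\log8J)\big\rceil.$$

Each stored matrix has a lower and an upper weight, giving sums $\underline S$ and $\overline S$. Initially both equal $P$. The accumulator reports $\underline S$.

An internal clock runs in *eras* of $M$ ticks. For each $j$, an era is divided into consecutive *level-$j$ periods* of $2^j$ ticks. Everything stored at the start of an era is its *base*. Let $Z_0$ be $\delta/M$ times the value of $\underline S$ at that moment, and set $Z^+=Z^-=Z_0$.

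Other stored terms are *items*. An item $B$ of level $j$ contributes $B$ to $\underline S$ and $\gamma^jB$ to $\overline S$. Each tick proceeds as follows.

1. If fewer than $m$ items are present, admit the next input $A_t$ as an item of level 0. Otherwise the tick is *idle*.
2. Take the levels $j$ whose periods start now, in decreasing order. Give each level-$j$ item $B$ a *plan* $\sigma$ by Lemma 2, with $A=2^{-j}B$ and $\kappa=\gamma^j$, and update $Z^\pm$.
3. Move the contributions of each planned item a fraction $2^{-j}$ of the full distance from $(B,\gamma^jB)$ to $(\sigma B,\gamma^{j+1}\sigma B)$. Subtract $Z_0$ from the base's lower sum and add it to the upper sum.
4. When a period ends, withdraw its plans from $Z^\pm$. Each of its items becomes $\sigma B$ at level $j+1$, or is deleted if $\sigma=0$.

At the end of an era, apply Fact 1 with factor $\gamma$ to the block-diagonal pairs of lower and upper terms. Then divide the new lower weights by $\gamma$. When an input arrives, the clock runs through the tick that admits it.

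### C. A Lifelong Accumulator

This construction combines the reweighting idea of [19] with the nested hashing used in graph sketches [20].

The *type* of $A_t$ is the set of landmarks it involves. There are at most $M'=(n+1)^{s(k+h)}$ types, and matrices of equal type can be added without creating links. Set $J=\lceil\log_2(2M'/\phi)\rceil$ and $\delta=\epsilon/(6J)$, and define $\alpha$ by

$$2Ne^{-\delta^2/(2\alpha)}=\frac{\phi\delta}{2NJ}.$$

Keep $P$ and buffers $0,\dots,J-1$, each holding one matrix $B_e$ per type $e$ present. The accumulator reports the sum of everything held.

For each buffer $j$, draw fixed uniform bits $b_j(e)$. These are independent across buffers and $(\lfloor2N/\alpha\rfloor+1)$-wise independent across types, so a polynomial hash suffices.

Inputs enter buffer 0. When buffer $j$ holds more than $2N/\alpha$ types, choose $\theta_e\in[0,1]$, without reference to $b_j$, such that

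$$\theta_eB_e\preceq\alpha U\ \text{ for all }e,\qquad U=\sum_e\theta_eB_e,\qquad\#\{e:\theta_e<1\}\le N/\alpha.\tag{3}$$

Remove the *batch* $U$, leaving $(1-\theta_e)B_e$, and form $\tilde U=\sum_e2b_j(e)\theta_eB_e$. If $\tilde U\preceq(1+\delta)U$, insert the nonzero terms of $\tilde U/(1+\delta)$ into buffer $j+1$, one at a time. Otherwise discard them. Anything leaving the last buffer is discarded.

## V. Conclusion

For linear-Gaussian SLAM under the stated assumptions, being conservative at every step costs about $\log^2n$ links per landmark on worst-case missions of polynomial length. No link selection rule avoids this cost, and an explicit rule nearly attains it.

The bounds do not match in their dependence on $\epsilon$. For unlimited mission lengths, the exponent of $\log n$ is only known to lie between 2 and 4. The lower bound does not cover filters that keep extra variables, or environments that restrict which landmarks are visible together. The filters given here are not claimed to have constant update time.

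## Appendix

Write $\langle A,B\rangle=\operatorname{tr}(A^TB)$.

### A. The Lower Bound

Let $q$ be a power of two. Let $V$ be a disjoint union of copies of the space of polynomials in $\xi$ over $\mathbb F_q$ of degree at most $L$.

*Rounds* $t=1,\dots,q^L$ are the words $(a_1,\dots,a_L)\in\mathbb F_q^L$ in lexicographic order. Let $\Pi_t$ be the permutation matrix of $u\mapsto u+\prod_i(\xi-a_i)$. In characteristic two this is a perfect matching of $V$. Put $W=|V|q^L$.

**Lemma 3.** *Let $0<\theta<1$, and let $\eta\in(\theta/52,\theta/26]$ be a power of $1/2$. Let $d\ge1$, $L\ge4/\theta$ and $q\ge729L^2d^6\eta^{-13}$. Suppose that symmetric matrices $X_0,\dots,X_{q^L}$ on $\mathbb R^V$ each have at most $d|V|$ nonzero off-diagonal entries, and that*

$$\Lambda_t:=X_{t-1}+I-\Pi_t-X_t\succeq0,\qquad\tau:=\sum_t\operatorname{tr}\Lambda_t\le(1-\theta)W.$$

*Then $d\ge c\,\theta^4L^2/(1-\theta)$ for an absolute $c>0$.*

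*Proof Outline:* The rounds have $L$ nested time scales. Each scale needs its own long-lived links, so it has about $d/L$ per landmark. Creating those links costs a fraction of about $L/d$ of the information. The scales are nearly independent, so their costs add up to about $L^2/d$.

*Proof:* Put

$$D=\frac d\eta,\qquad\mu=\frac{\eta^2}{16D},\qquad r=\frac{2d}{\eta^2L},\qquad\Lambda'_t=\Lambda_t+I+\Pi_t=X_{t-1}-X_t+2I.$$

Then $\Lambda'_t\succeq I+\Pi_t\succeq0$. Pairs of landmarks are ordered unless stated otherwise.

**Step 1: A Gram matrix.** Call $u$ *quiet* at time $t$ if row $u$ of $X_t$ has at most $D$ nonzero off-diagonal entries. At any time, at most $\eta|V|$ landmarks are not quiet.

A *piece* is a landmark together with an interval $(t',t'']$ between two of its consecutive quiet times. For pieces $p=(u,\mathcal I)$ and $p'=(v,\mathcal I')$, let

$$\Gamma_{pp'}=\sum_{t\in\mathcal I\cap\mathcal I'}\Lambda'_t(u,v).$$

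Then $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le\tau+W\le2W$. We show that

$$\|\Gamma\|_1:=\sum_{p,p'}|\Gamma_{pp'}|\le16DW.\tag{4}$$

Suppose $p\ne p'$ and $\Gamma_{pp'}\ne0$. Then $u\ne v$, and $\Gamma_{pp'}=X_{t'}(u,v)-X_{t''}(u,v)$, where $(t',t'']=\mathcal I\cap\mathcal I'$. So $u$ and $v$ are linked at an endpoint of one of the two pieces. Let that piece *own* the unordered pair.

Each piece owns at most $2D$ pairs. Every subgraph of the support graph of $\Gamma$ therefore has average degree at most $4D$, so the graph can be coloured with at most $5D$ colours.

Write $\Gamma_{pp'}=\langle y_p,y_{p'}\rangle$, omit zero vectors, and let $\hat y_p=y_p/\|y_p\|$. Each colour class is orthonormal, so $\sum_p\langle\hat y_p,y\rangle^2\le5D\|y\|^2$ for every $y$. Summing over pairs owned by $p$, and then over $p$, Cauchy-Schwarz gives

$$\sum\|y_p\|\,|\langle\hat y_p,y_{p'}\rangle|\le(2D\operatorname{tr}\Gamma)^{1/2}(5D\operatorname{tr}\Gamma)^{1/2}.$$

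Hence $\|\Gamma\|_1\le(1+2\sqrt{10}D)\operatorname{tr}\Gamma$, which gives (4).

**Step 2: One sparse graph per phase.** A *phase* $\nu$ of depth $j\in\{0,\dots,L-1\}$ is the set of $\ell_\nu=q^{L-j}$ rounds with a given prefix $(a_1,\dots,a_j)$. The phases form a $q$-ary tree, and $|V|\sum_\nu\ell_\nu=LW$.

Write $u\sim_\nu v$ if $u,v$ lie in the same copy and agree at $a_1,\dots,a_j$. For $t\in\nu$, the matching $\Pi_t$ preserves these classes. A nonzero polynomial of degree at most $L$ has at most $L$ roots. Therefore

$$\text{distinct }u,v\text{ are related in at most }L\text{ of the }q\text{ children of a phase.}\tag{5}$$

A pair of distinct landmarks is *persistent* in $\nu$ if it is related in $\nu$ and linked at $\mu\ell_\nu$ or more times $t\in\nu$. There are at most $d|V|/\mu$ such pairs. Let $c_\nu(t)$ count those linked at time $t$. Then

$$\sum_\nu\sum_{t\in\nu}c_\nu(t)\le dW+dW\frac{L^2}{\mu q}\le2dW.\tag{6}$$

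The first term counts each linked pair at each time once, in the deepest phase where it is persistent. In every other count, the pair is related in the child of $\nu$ containing $t$. By (5), this happens for at most a fraction $L/q$ of the rounds of $\nu$, which gives the second term.

Choose $\alpha_\nu$ uniformly among the first $\eta\ell_\nu$ rounds of $\nu$, and $\omega_\nu$ uniformly among the last $\eta\ell_\nu$. Put $I_\nu=(\alpha_\nu,\omega_\nu]$. Let $E^0_\nu$ be the set of persistent pairs linked at $\alpha_\nu$ or $\omega_\nu$. By (6),

$$\mathbb E\sum_\nu\ell_\nu|E^0_\nu|\le2dW/\eta.$$

Working down the tree, define $V_\nu\subseteq V$, and let $E_\nu$ be the adjacency matrix of $E^0_\nu$ restricted to $V_\nu$. A landmark $u$ is excluded from $V_\nu$ if any of the following holds.

- (i) It is not quiet at $\alpha_\nu$, or not quiet at $\omega_\nu$.
- (ii) Its degree in $E^0_\nu$ exceeds $r$.
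- (iii) Some $v\ne u$ with $v\sim_\nu u$ lies within distance 6 of $u$ in the union of the graphs $E_{\nu'}$ of the proper ancestors $\nu'$.
- (iv) The phase $\nu$ contains $\alpha_{\nu'}$ or $\omega_{\nu'}$ for a proper ancestor $\nu'$.

Weight each exclusion by $\ell_\nu$. Rule (i) contributes at most $2\eta LW$. Rule (ii) contributes at most $2dW/(\eta r)=\eta LW$ in expectation.

Siblings share their ancestors, whose union graph has degree at most $Lr$. By (5), rule (iii) excludes a given $u$ from at most $L(Lr+1)^6\le\eta q$ siblings. Rule (iv) affects at most $2L\le\eta q$ siblings. Altogether,

$$\mathbb E\sum_\nu\ell_\nu|V\setminus V_\nu|\le5\eta LW.\tag{7}$$

**Step 3: These graphs carry the retained information.** Let $B_\nu$ be the $0/1$ matrix of the relation $\sim_\nu$ on $V_\nu$, diagonal included. It is positive semidefinite. So for $t\in\nu$,

$$\langle B_\nu,\Lambda'_t\rangle\ge\langle B_\nu,I+\Pi_t\rangle\ge|V_\nu|+|V|-2|V\setminus V_\nu|.$$

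The diagonal contributes at most $|V_\nu|+\operatorname{tr}\Lambda_t$. Subtract it, and sum over $t\in I_\nu$ and all $\nu$. Since $|I_\nu|\ge(1-2\eta)\ell_\nu$, (7) shows that the off-diagonal total has expectation at least

$$(1-12\eta)LW-L\tau\ge(\theta-12\eta)LW.$$

A related pair $(u,v)$ in $V_\nu$ contributes $X_{\alpha_\nu}(u,v)-X_{\omega_\nu}(u,v)$. The persistent pairs therefore contribute exactly $\sum_{t\in I_\nu}\langle E_\nu,\Lambda'_t\rangle$.

Any other pair contributes with probability at most $\mu/\eta$. By (i), its contribution is bounded by the sum of $|\Gamma_{pp'}|$ over the pieces of $u$ and $v$ contained in $\nu$. This bound is not random, and each piece lies in at most $L$ phases. By (4), these pairs contribute at most $16DWL\mu/\eta=\eta LW$ in expectation.

We can therefore fix an outcome with

$$\sum_\nu\sum_{t\in I_\nu}\langle E_\nu,\Lambda'_t\rangle\ge(\theta-13\eta)LW\ge\theta LW/2.$$

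For a family of matrices $M=(M_\nu)$, write

$$[M]=\sum_\nu\sum_{t\in I_\nu}\langle M_\nu,\Lambda_t\rangle,\qquad M^2=(M_\nu^2).$$

By (iii), the graphs of the phases containing a round $t$ are edge-disjoint. Their total inner product with $I+\Pi_t$ is thus at most $|V|$. Hence

$$[E]\ge\theta LW/2-W\ge\theta LW/4.\tag{8}$$

In particular some $E_\nu$ is nonzero, so $r\ge1$.

**Step 4: The costs add.** Let each $M_\nu$ be symmetric with entries in $[0,\kappa]$, and supported on distinct landmarks within distance 2 in $E_\nu$. We claim that

$$[M]^2\le\tau\big([M^2]+32\kappa^2DW\big).\tag{9}$$

Put $M(t)=\sum_{\nu:\,t\in I_\nu}M_\nu$. Since $\Lambda_t\succeq0$, Cauchy-Schwarz gives $[M]^2\le\tau\sum_t\langle M(t)^2,\Lambda_t\rangle$. Expanding the square gives $[M^2]$ plus cross terms.

The cross products have nonnegative entries, as does $\Lambda'_t-\Lambda_t$. So the cross terms total at most

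$$2\sum_{\nu',\nu}\ \sum_{v,u,w}M_{\nu'}(v,u)M_\nu(u,w)\sum_{t\in I_\nu\cap I_{\nu'}}\Lambda'_t(v,w),\tag{10}$$

where $\nu'$ is a proper ancestor of $\nu$.

In a nonzero term, (iv) gives $I_\nu\subseteq I_{\nu'}$. By (i), $I_\nu$ is a union of pieces of $w$ and is covered by pieces of $v$. The inner sum therefore equals $\sum\Gamma_{pp'}$, over all pieces $p$ of $v$ and the pieces $p'$ of $w$ inside $I_\nu$.

Each $(p,p')$ arises from at most one triple $(\nu',u,\nu)$. Suppose there were two, indexed 1 and 2. All their phases contain $p'$, so they are nested. Up to symmetry there are three cases.

- If $\nu_1$ is deeper than $\nu_2$, the route $u_1,v,u_2,w$ has length at most 6 in the graphs of proper ancestors of $\nu_1$. Its ends are distinct and related in $\nu_1$.
- If $\nu_1=\nu_2$ and $u_1\ne u_2$, the same holds for the route $u_1,v,u_2$.
- If $\nu_1=\nu_2$, $u_1=u_2$ and $\nu'_1$ is deeper than $\nu'_2$, then $v$ and $u_1$ are distinct, related in $\nu'_1$, and within distance 2 in $E_{\nu'_2}$.

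Each case contradicts (iii). So (10) is at most $2\kappa^2\|\Gamma\|_1$, and (4) proves (9).

Now let $b=[E^2]$, and let $C_\nu$ be the off-diagonal part of $E_\nu^2$. All degrees are at most $r$, so

$$b\le[C]+Lr\tau,\qquad C_\nu^2\preceq2E_\nu^4+2r^2I\preceq2r^2(E_\nu^2+I).$$

Apply (9) to $C$ with $\kappa=r$, and use $\sqrt{xy}\le x+y/4$. This gives

$$[C]\le r^2\tau+\tfrac14(2b+2L\tau+32DW).$$

Solving for $b$, and using $r\ge1$ and $\tau\le W$,

$$b+32DW\le2r^2\tau+3Lr\tau+48DW\le2r^2\tau+54dW/\eta^2.$$

Finally apply (9) to $E$ with $\kappa=1$, and compare with (8). With $y=(1-\theta)d/(\eta L)^2$, the result is $\theta^2/16\le8y^2+54y$. Hence $y\ge\theta^2/992$, which proves the lemma. ■

**Proof of Theorem 1.**

*Proof Outline:* A mission that dwells on each matched pair reproduces the setting of Lemma 3, up to a vanishing multiple of the identity.

*Proof:* Take a power of two $q\in[\log^{15}n,\,2\log^{15}n)$, and let $L+1=\lfloor\log_qn\rfloor$. Use enough copies that $n/2\le|V|\le n$, and identify $V$ with a set of landmarks.

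In round $t$, the robot takes the pairs matched by $\Pi_t$ in turn. It observes both members of each pair for $q$ consecutive steps. The mission has $q^{L+1}|V|/2\le n^2$ steps.

Fix a unit vector $e$ and put $r_e=e^TR^{-1}e$. For $y\in\mathbb R^V$, set $l_u=y_ue$ on $V$, and set the other landmarks to zero. Let $\hat X_t(y)$ be $2/(qr_e)$ times the filter's quadratic form after round $t$, evaluated at this map and pose $0$. Define $\hat Y_t$ likewise for the Kalman filter. Every off-diagonal nonzero of $\hat X_t$ comes from a link.

By (1), the form grows during a round by at most the sum of the motion and observation terms along any pose sequence starting and ending at $0$. Use the pose $(y_u+y_v)e/2$ while $\{u,v\}$ is observed, except at the last step of the round, where the pose is $0$.

The observation terms total at most $\frac{qr_e}2y^T(I-\Pi_t)y+r_e\|y\|^2$. The motion terms total at most $2(e^TQ^{-1}e)\|y\|^2$. Hence

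$$\hat X_t\preceq\hat X_{t-1}+I-\Pi_t+\zeta I,\qquad\zeta=O(1/q).$$

Also $\hat X_0\preceq O(1/q)I$. So the matrices $\hat X_t-\zeta tI$ satisfy $\Lambda_t\succeq0$, with

$$\tau=(1+o(1))W-\operatorname{tr}\hat X_{q^L}.\tag{11}$$

Dropping the prior and the motion terms, and minimising over each pose separately, gives $\hat Y_{q^L}\succeq\sum_t(I-\Pi_t)$. Inflation at most $K$ therefore implies $\operatorname{tr}\hat X_{q^L}\ge W/K$. For large $n$, (11) gives $\tau\le(1-\theta)W$ with $\theta=1/(2K-1)$.

Suppose the filter never has more than $m$ links, and put $d=\max(1,2m/|V|)$. If $d>L^2/(1-\theta)$, the required bound already holds. Otherwise $729L^2d^6\eta^{-13}=O_K(L^{14})\le q$ for large $n$, and Lemma 3 applies. The first claim follows, since $L\sim\log n/(15\log\log n)$ and $\theta^4/(1-\theta)\ge1/(16K^3(K-1))$.

If $m=o(nL^2)$, Lemma 3 for each fixed $\theta$, together with (11), forces $\operatorname{tr}\hat X_{q^L}=o(W)$. All but $o(n)$ eigenvalues of $q^{-L}\hat X_{q^L}$ are then $o(1)$.

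The matrix $q^{-L}\sum_t(I-\Pi_t)$ has spectrum in $[0,2]$ and mean eigenvalue 1. So at least $|V|/3$ of its eigenvalues are at least $1/2$. By the minimax principle, at least $n/8$ eigenvalues $\lambda_i$ of the final $Y^{-1}X$ are $o(1)$. The KLD equals $\frac12\sum_i(\lambda_i-1-\log\lambda_i)$, a sum of nonnegative terms, and the second claim follows. ■

### B. Proof of Lemma 1

*Proof Outline:* Concavity gives conservativeness. For accuracy, the minimising trajectories of the $k$ filters are averaged. Their violations of odometry occur at different steps, and so mostly average out.

*Proof:* We have $Y^c_t\preceq\Phi_t(Y^c_{t-1})$, so concavity gives $\bar Y_t\preceq\Phi_t(\bar Y_{t-1})$. Equivalently, $O_t+A_t\preceq\Phi_t(O_{t-1})$. Hence

$$O_t+\tilde S_t\preceq\Phi_t(O_{t-1}+\tilde S_{t-1}).$$

Applying the next $h$ exact updates gives the upper inequality in (1). The term $\Psi_t(O_{t-h})$ involves at most $s(k+2h)$ landmarks, which gives the link count.

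Let $Y^\star_t=\Psi_t(\bar Y_{t-h})$. If $S_{t-h}\preceq K\tilde S_{t-h}$, then $Y^\star_t\preceq KX_t$. It remains to prove $Y_t\preceq(1+\epsilon)^2Y^\star_t$. This also gives $X_t\succ0$, because $\tilde S_{t-h}\succ0$.

Fix $(x_t,l)$. There are pose sequences $x^c$ ending at $x_t$ with $Y^\star_t(x_t,l)=\frac1k\sum_c\mathcal E^c$. Here $\mathcal E^c$ is the sum at $(x^c,l)$ of the prior and all terms through step $t$, except the $f_i$ with $h<i\le t-h$ and $i\equiv c$. Let $\mathcal D^c$ be the sum of those omitted terms at $x^c$.

Put $c'=c+k/2$. For an omitted $i$,

$$f_i(x^c)\le2f_i(x^{c'})+2f_i(x^c-x^{c'}).$$

Apply (A2) to $x^c-x^{c'}$. Each resulting term is at most twice the sum of its values at $(x^c,l)$ and $(x^{c'},l)$. Since $k/2>h$, both $c$ and $c'$ retain these terms, and different $i$ use disjoint terms. Also $c'$ retains $f_i$. Thus

$$\mathcal D^c\le4\beta(\mathcal E^c+\mathcal E^{c'}).$$

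The sum of all terms is the squared norm of a residual vector that is linear in $(x,l)$. The residual at $\frac1k\sum_cx^c$ is therefore the average of the $k$ residuals.

By convexity, the average of their retained parts has squared norm at most $Y^\star_t(x_t,l)$. Their omitted parts occupy disjoint coordinates, so the average of these has squared norm

$$k^{-2}\sum_c\mathcal D^c\le(8\beta/k)\,Y^\star_t(x_t,l)\le\epsilon^2Y^\star_t(x_t,l).$$

The triangle inequality completes the proof. ■

### C. The Deterministic Filter

**Proof of Lemma 2.** Let $a=\operatorname{tr}((Z^+)^{-1}A)$ and $b=\kappa\operatorname{tr}((Z^-)^{-1}A)$. If $a+b=0$, take $\sigma=0$.

If $a+b\ge\delta/8$, take $\sigma=1-\delta$. Then $1-\sigma=\gamma\sigma-1=\delta$, and the gain is at least $\log(1+\delta a)+\log(1+\delta b)\ge\delta^2/16$.

Otherwise put $\pi=8(a+b)/\delta<1$. Let $\sigma$ be $(1-\delta)/\pi$ with probability $\pi$, and zero otherwise. Each of $1-\sigma$ and $\gamma\sigma-1$ has mean $\delta$, second moment at most $4/\pi$, and absolute value at most $2/\pi$.

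Both relative perturbations thus have norm at most $\delta/4$, which preserves positive definiteness. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the expected gain is at least

$$\delta(a+b)-4(a+b)^2/\pi=\pi\delta^2/16.$$

So for one of the two values of $\sigma$, the gain is at least $(\delta^2/16)\mathbf 1[\sigma>0]$. Test both. ■

**Proof of Theorem 2.**

*Proof Outline:* The matrices $Z^\pm$ certify that every tick is conservative. Their determinants bound the average number of items. An era can therefore be completed only if the determinant of the true sum grows substantially.

*Proof:* Setting the poses to zero in each segment and using (A3) gives $S_T\preceq(1+\rho T)P$.

**Every tick is conservative.** Periods are nested, and plans are made in decreasing order of level. Hence each plan in force was made with exactly the earlier plans now in force.

Let $Z_i^\pm$ be the matrices during tick $i$, and let $c_i$ count the plans then in force with $\sigma>0$. Lemma 2 gives $Z_i^\pm\succ0$ and

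$$\delta^2c_i/16\le\log\det Z_i^++\log\det Z_i^--2\log\det Z_0.\tag{12}$$

If the tick admits $A$ (with $A=0$ when idle), then $\underline S$ changes by $A-Z_i^+$ and $\overline S$ by $A+Z_i^-$. The compression ending an era does not increase $\underline S$ or decrease $\overline S$. So the reported sequence is an accumulator, and $\underline S\preceq S\preceq\overline S$ for the true sum $S$.

**Accuracy.** Levels never exceed $J$, so the ratio of an item's upper to lower weight is at most $\gamma^J$. An era multiplies each base ratio by at most $\gamma$, and compression multiplies every ratio by $\gamma$.

While at most $\lambda$ eras have been completed, all ratios are therefore at most $\gamma^{J+2\lambda+1}$. Since $\gamma\le e^{3\delta}$, this is at most $1+\epsilon$. During that time $S\preceq(1+\epsilon)\underline S$.

**Few eras are completed.** Suppose at most $\lambda$ eras have been completed and the next is also completed. Let $S'$ and $S''$ be the true sums at its start and end. Then $Z_0\succeq\delta S'/(2M)$. The growth of $\overline S-\underline S$ over its ticks is

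$$\sum_i(Z_i^++Z_i^-)\preceq(2\delta+\gamma^J-1)S''\preceq8J\delta S''.$$

By (12) and concavity of $\log\det$, the average $\bar c$ of the $c_i$ satisfies

$$\bar c\le32\delta^{-2}\big(N\log8J+\log\det S''-\log\det S'\big).$$

There are at most $T\le M/2$ inputs, so at least $M/2$ ticks are idle. Each idle tick has $m$ items, all of positive level.

An item spends at most $2^j+2^{j+1}$ ticks at level $j+1$, counting its wait for a period to start. It reached that level through a plan with $\sigma>0$ lasting $2^j$ ticks. Hence $mM/2\le3M\bar c$.

By the choice of $m$, it follows that $\log\det S''-\log\det S'\ge N$. The total growth of $\log\det S$ is at most $N\lambda$. By induction, at most $\lambda$ eras are ever completed. So every input is admitted, and the accuracy bound always holds.

At most $m$ items and $O(N/\delta^2)$ base terms are stored, each with $O(\epsilon^{-4})$ entries. There are at most $(\lambda+1)M$ ticks, each of polynomial cost. Lemma 1, with $\epsilon$ replaced throughout by $\epsilon/7$, completes the proof. ■

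### D. Proof of Theorem 3

*Proof Outline:* A fixed hash limits how often any information can be resampled. Failed batches are discarded, and they form a small fraction of the total at any given time.

*Proof:* First, weights satisfying (3) exist. For $\xi>0$, maximise

$$\alpha\sum_e\log\theta_e-\log\det\Big(\xi I+\sum_e\theta_eB_e\Big)$$

over $\theta_e\in(0,1]$. The maximum is attained, since the objective tends to $-\infty$ if any $\theta_e\to0$.

At a maximiser, $\theta_e\operatorname{tr}((\xi I+U)^{-1}B_e)\le\alpha$, with equality whenever $\theta_e<1$. These traces sum to at most $N$, so at most $N/\alpha$ weights are below 1. Also $\theta_eB_e\preceq\alpha(\xi I+U)$. A convergent subsequence as $\xi\to0$ gives (3).

Each batch $U$ is replaced by something $\preceq U$, so the construction is always an accumulator. It stores $O(JN/\alpha)=O_\epsilon(n\log^4(n/\phi))$ terms.

Fix $t$. Let $\mathcal F_j$ be the total that has entered buffer $j$, and let $\mathcal C_j$ be its current content. Call a batch *failed* unless $(1-\delta)U\preceq\tilde U\preceq(1+\delta)U$. Let $\mathcal D_j$ be the sum of the failed batches of buffer $j$.

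The matrix $\mathcal F_j$ and the batches of buffer $j$ depend only on the mission and the bits of earlier buffers. Condition on those bits. Each batch involves at most $\lfloor2N/\alpha\rfloor+1$ types, so its signs $2b_j(e)-1$ are independent.

After normalising by $U$ on its range, (3) bounds the variance in Fact 2 by $\alpha$. Each batch therefore fails with probability at most $\phi\delta/(2NJ)$. The batches sum to at most $\mathcal F_j$, so

$$\mathbb E\operatorname{tr}(\mathcal F_j^\dagger\mathcal D_j)\le\frac{\phi\delta}{2J},$$

where $\dagger$ denotes the pseudoinverse. By Markov's inequality, $\mathcal D_j\preceq\delta\mathcal F_j$ for all $j$, except with probability $\phi/2$. In that case

$$\mathcal C_j+\mathcal F_{j+1}\succeq\frac{1-\delta}{1+\delta}(\mathcal F_j-\mathcal D_j)\succeq(1-3\delta)\mathcal F_j,$$

where $\mathcal F_J$ is the total leaving the last buffer.

A type can contribute to $\mathcal F_J$ only if all its $J$ bits equal 1. So $\mathcal F_J=0$, except with probability $M'2^{-J}\le\phi/2$. When neither exception occurs,

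$$\sum_j\mathcal C_j\succeq(1-3\delta)^J\mathcal F_0\succeq\mathcal F_0/(1+\epsilon).$$

Hence $S_t\preceq(1+\epsilon)\tilde S_t$. Lemma 1, with $\epsilon$ replaced throughout by $\epsilon/7$, completes the proof. ■
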